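# Soft arrival in prescribed finite time via funnel control and fixed point search

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an unknown nonlinear system of order $r$, funnel control can make the tracking error and its first $r-1$ derivatives vanish at a prescribed time $T$. We ask whether the $r$-th derivative, in docking the relative acceleration, can be made to vanish as well. We show that it can for all systems with the high-gain property and stable internal dynamics, provided that the disturbance, the output of the internal dynamics and the $r$-th derivative of the reference have left limits at $T$. The input nonlinearity need only be continuous. The controller runs a fixed point search that is clocked by the funnel gain. It is model-free and generates a bounded continuous input, but needs unbounded memory and exact measurements of the error and its first $r-1$ derivatives. Without the left limits, the terminal residual is bounded by the terminal oscillation of the data. Among continuous inputs, the constant in this bound and the order $r$ are both optimal.

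## 1 Introduction

When two vehicles are coupled or a spacecraft docks, matching position and velocity is only part of the task. If the accelerations differ at contact, or the thrusters chatter up to the last instant, the coupling has to absorb the mismatch. For a system of order $r$ with tracking error $e$ and final time $T$, we therefore ask whether a model-free controller can drive $e^{(r)}(t)$ to zero as $t\to T$, together with $e,\ldots,e^{(r-1)}$. We call this *soft arrival*.

Funnel control was introduced in [10] and is surveyed in [4]. In [3] it is developed for a large class $\mathcal N^{m,r}$ of systems $y^{(r)}=f(d,\mathbf T(y,\ldots,y^{(r-1)}),u)$ with $m$ inputs and outputs, where $f$ is merely continuous. In [11] Lanza lets the funnel close at time $T$ and obtains, for the same class and with bounded input, $e^{(i)}(t)\to0$ for $i\le r-1$. This is the result closest to ours. In [18] control affine systems are regulated in prescribed time by scaling the state. For designs of this type the input can be shown to tend to zero if the uncertainty vanishes at the origin, see [19, Sec. III-C]. The arrival is then soft, but the terminal input is known in advance. In higher order sliding mode control [13] one gains a derivative by treating $\dot u$ as the input, which requires differentiable data and an invertible $\partial f/\partial u$. In [9] a non-affine input map is inverted approximately by fast dynamics, under a sign condition on $\partial f/\partial u$. In [5] numerical continuation is applied to set-point control. The limitations of prescribed-time control found in [1, 2] concern gain growth and measurement noise. We know of no result on $e^{(r)}$ for the class $\mathcal N^{m,r}$.

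The last derivative poses a problem of a different kind. The lower ones can be controlled by pushing hard enough in roughly the right direction. To annul $e^{(r)}$, the controller has to solve an unknown system of $m$ nonlinear equations for $u$. Moreover, every input it tries shows up in $e^{(r)}$, so eventually *all* its trials must be approximate solutions.

Our main contribution, Theorem 3.1, is a controller that does this. It meets the objective of [11] on a class larger than $\mathcal N^{m,r}$, and it arrives softly whenever the data have left limits at $T$. If, in addition, the inputs that solve the terminal equation form a totally disconnected set, the input converges to one of them. Theorem 3.2 shows that these conclusions are sharp for continuous inputs. Proposition 3.3 shows that the usual memoryless funnel law, applied to our error variable, arrives softly for $m=1$ and can fail for every $m\ge2$.

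Several ingredients are borrowed. The scaling by a power of $T-t$ is that of [18], and a single funnel on a linear combination of error derivatives is used, e.g., in [6]. Switching when an error threshold is reached goes back to [16], and enumerating candidates until one works goes back to [14]. The search adapts the fixed point algorithms of Scarf [17], Eaves [7], and Eaves and Saigal [8]. What is new is the coupling. The search advances only while the error approaches the funnel boundary, and the topological property that makes it converge also prevents the boundary from being reached before $T$. All proofs are in the appendix.

**Nomenclature.** $\mathbb N=\{1,2,\ldots\}$; $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean; $\mathcal C^k$, $\mathcal L^\infty$, $\mathcal W^{k,\infty}$ are the usual function spaces; $\operatorname{conv}$ is the convex hull; $\deg(h,\Omega,0)$ is the Brouwer degree. Limits $t\to T$ are taken from the left. Limits and upper limits of measurable functions are essential ones.

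## 2 Control objective, system class, feedback law

We study systems

$$
y^{(r)}(t)=f\big(d(t),\mathbf T(x)(t),u(t)\big),\qquad y|_{[-\sigma,0]}=y^0\in\mathcal C^{r-1}([-\sigma,0];\mathbb R^m),\tag{1}
$$

where $x=(y,\dot y,\ldots,y^{(r-1)})$ and $u(t)\in\mathbb R^m$. For $\sigma=0$ the initial datum is $x(0)$. The controller knows $m$ and $r$, but none of $d$, $f$, $\mathbf T$. Solutions are understood in the sense of Carathéodory, and a solution without a proper right extension is called maximal.

### 2.1 Control objective

Let $T,c>0$, $y_{\rm ref}\in\mathcal W^{r,\infty}([0,T);\mathbb R^m)$ and $e:=y-y_{\rm ref}$. From measurements of $e,\ldots,e^{(r-1)}$ we want to generate a bounded continuous input such that

$$
\forall\,t\in[0,T):\ \|e(t)\|<c(T-t),\qquad \forall\,i=0,\ldots,r-1:\ \lim_{t\to T}e^{(i)}(t)=0,\tag{2a}
$$

$$
\lim_{t\to T}e^{(r)}(t)=0.\tag{2b}
$$

Objective (2a) is that of [11]. The controller given there does not achieve (2b), even for $\dot y=1+u$ and $y_{\rm ref}=0$. Its input is a continuous function of $e(t)/(T-t)$ that vanishes at zero, so (2a) and (2b) would force $u(t)\to0$ and hence $\dot e(t)\to1$. Narrower funnels can enforce $e^{(r-1)}(t)=o(T-t)$, but this only says that $e^{(r)}$ is small on average.

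### 2.2 System class

The first two definitions are from [3].

**Definition 2.1.** An operator $\mathbf T:\mathcal C([-\sigma,\infty);\mathbb R^n)\to\mathcal L^\infty_{\rm loc}([0,\infty);\mathbb R^q)$ is of class $\mathcal T^{n,q}_\sigma$ if the following hold.

(a) For every $c_1>0$ there is $c_2>0$ such that $\|x\|_\infty\le c_1$ implies $\|\mathbf T(x)\|_\infty\le c_2$.

(b) If $x_1=x_2$ on $[-\sigma,t]$, then $\mathbf T(x_1)=\mathbf T(x_2)$ a.e. on $[0,t]$.

(c) For every $t\ge0$ and $x\in\mathcal C([-\sigma,t];\mathbb R^n)$ there are $\Delta,\delta_0,c_0>0$ with the following property. Any two continuous extensions $x_1,x_2$ of $x$ whose distance from $x(t)$ is less than $\delta_0$ on $I=[t,t+\Delta]$ satisfy $\|\mathbf T(x_1)-\mathbf T(x_2)\|_{\mathcal L^\infty(I)}\le c_0\|x_1-x_2\|_{\mathcal L^\infty(I)}$.

**Definition 2.2.** A function $f\in\mathcal C(\mathbb R^p\times\mathbb R^q\times\mathbb R^m;\mathbb R^m)$ has the *high-gain property* if there is $\rho\in(0,1)$ such that, for every nonempty compact $K\subset\mathbb R^p\times\mathbb R^q$, the continuous function

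$$
\chi(s):=\min\{\langle v,f(\delta,\zeta,-sv)\rangle \mid (\delta,\zeta)\in K,\ \rho\le\|v\|\le1\},\qquad s\in\mathbb R,
$$

is unbounded above.

Our controller needs less.

**Definition 2.3.** A continuous $f$ has the *degree property* if, for every nonempty compact $K\subset\mathbb R^p\times\mathbb R^q$ and every $M>0$, there are a bounded open set $\Omega\subset\mathbb R^m$ and $h\in\mathcal C(\mathbb R^m;\mathbb R^m)$ such that

$$
\forall\,v\in\partial\Omega\ \ \forall\,(\delta,\zeta)\in K:\ \langle h(v),f(\delta,\zeta,v)\rangle>M\|h(v)\|,\qquad\text{and}\qquad \deg(h,\Omega,0)\ne0.\tag{3}
$$

**Definition 2.4.** Let $d\in\mathcal L^\infty([0,\infty);\mathbb R^p)$ and $\mathbf T\in\mathcal T^{rm,q}_\sigma$. We write $(d,f,\mathbf T)\in\mathcal N^{m,r}$ if $f$ has the high-gain property, and $(d,f,\mathbf T)\in\mathcal D^{m,r}$ if $f$ has the degree property. The data *have terminal limits* if $d(t)$, $y_{\rm ref}^{(r)}(t)$ and, for every continuous $x$, $\mathbf T(x)(t)$ converge as $t\to T$.

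**Remark 2.5.**

i) We have $\mathcal N^{m,r}\subseteq\mathcal D^{m,r}$. Choose $s$ with $\chi(s)>M$. Since $\chi(0)\le0$, we have $s\ne0$, and (3) holds with $\Omega=\{\|v\|<|s|\}$ and $h(v)=-v/s$.

ii) Let $f(\delta,\zeta,v)=f_0(\delta,\zeta)+\phi(v)$, where $f_0$ is continuous and $\phi$ is a homeomorphism of $\mathbb R^m$. Then (3) holds with $h=\phi$ and $\Omega$ the preimage of a large ball. This covers every invertible input matrix, whereas the high-gain property requires a sign definite one [3, Rem. 1.3].

### 2.3 Feedback law

The controller consists of an error variable, a search procedure, and a rule that couples them.

*Error variable.* Write $\theta(t):=T-t$ and assume $\|e(0)\|<cT$. Choose $\kappa>0$ and a function $P\in\mathcal C^r([0,T];\mathbb R^m)$ that vanishes near $T$, such that

$$
P^{(i)}(0)=e^{(i)}(0)\ \ (i=0,\ldots,r-1),\qquad \|P\|+\kappa\theta^{r+1}<c\,\theta\ \text{ on }[0,T).\tag{4}
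$$

For instance, multiply the Taylor polynomial of the measured initial values by a cut-off function with short support, and then take $\kappa$ small. Define

$$
\xi:=\theta^{-r-2}(e-P),\qquad \eta:=\xi^{(r-1)},\qquad \beta:=\kappa\,(r-1)!\,\theta^{-r},\qquad z:=\eta/\beta.\tag{5}
$$

Then $z(0)=0$, and $z(t)$ is a known affine function of $e(t),\ldots,e^{(r-1)}(t)$. For $r=2$ and $P=0$ it reads $z=(\theta\dot e+4e)/(\kappa\theta^3)$.

*Search.* A *node* is a point $a=(\nu,l)\in\mathbb Z^m\times\mathbb N$. It represents the input $V(a):=\nu/l$. The set $Q=a+[0,1]^{m+1}$ is a *cube* of *level* $l$, and an *$R$-cube* if $\|V(a)\|\le R$. Two distinct cubes are *adjacent* if they intersect, in which case they share a vertex.

The search makes a sequence of queries. If the $j$-th query is made at the node $a$, the search outputs $v_j:=V(a)$ and waits for an answer $w_j\in\mathbb R^m$. The first answer ever received at $a$ is stored as its *label* $L(a)$. Later answers at $a$ are ignored. To *inspect* a cube means to query its vertices in lexicographic order. A cube is *balanced* if $0$ lies in the convex hull of the labels of its vertices.

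Fix an enumeration of all pairs $(Q_0,R)$ with $R\in\mathbb N$ and $Q_0$ an $R$-cube. For one pair after the other, the search performs the following depth-first *round*.

1. Erase all marks, but keep the labels. Mark $Q_0$ and put it on an empty stack.
2. Inspect the top cube $Q$ of the stack.
3. If $Q$ is balanced and has an unmarked adjacent $R$-cube, mark the lexicographically first such cube and push it. Otherwise remove $Q$ from the stack.
4. If the stack is empty, the round ends. Otherwise go to 2.

Thus $v_1$ is fixed, and $v_{j+1}$ is determined by $w_1,\ldots,w_j$.

*Coupling.* As long as $\|z\|<1$, set

$$
k(t):=\max_{0\le s\le t}\frac1{1-\|z(s)\|}.\tag{6a}
$$

Let $t_j$ and $t_j'$ be the first times at which $k$ equals $j$ and $j+\frac12$, respectively, so that $t_1=0$. At time $t'_j$ the search receives the answer

$$
w_j:=\frac{\eta(t_j')-\eta(t_j)}{\int_{t_j}^{t_j'}\theta(s)^{-r-2}\,\mathrm ds}.\tag{6b}
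$$

The input is

$$
u(t):=\begin{cases}v_j,& j\le k(t)\le j+\frac12,\\[2pt] v_j+\big(2k(t)-2j-1\big)(v_{j+1}-v_j),& j+\frac12\le k(t)\le j+1.\end{cases}\tag{6c}
$$

This law is causal, because $v_{j+1}$ is known at time $t_j'$. As usual in funnel control, a closed-loop solution on $[-\sigma,\omega)$, $0<\omega\le T$, is required to stay in the domain of the feedback, i.e., $\|z(t)\|<1$ for $t\in[0,\omega)$.

**Remark 2.6.**

i) The input is frozen unless $\|z\|$ sets a new record. The gain $k$ acts as the clock of the search, and may diverge at $T$ although $u$ stays bounded.

ii) Up to a term that vanishes at $T$, the answer $w_j$ is a mean of $e^{(r)}$ under the constant input $v_j$. It is computed without measuring $e^{(r)}$.

## 3 Main result

We show that the closed loop exists up to time $T$, that the input is bounded, and that $e^{(r)}$ is eventually no larger than the fluctuation of the data. Along a solution on $[-\sigma,T)$ put

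$$
F(t,v):=f\big(d(t),\mathbf T(x)(t),v\big)-y_{\rm ref}^{(r)}(t),
$$

so that $e^{(r)}(t)=F(t,u(t))$. Let $S(v,\tau)$ be the essential range of $F(\cdot,v)$ on $(\tau,T)$, and define the *terminal oscillation*

$$
\operatorname{osc}(v):=\lim_{\tau\to T}\operatorname{diam}S(v,\tau).
$$

**Theorem 3.1.** *Let $m,r\in\mathbb N$, $(d,f,\mathbf T)\in\mathcal D^{m,r}$, $T,c>0$ and $y_{\rm ref}\in\mathcal W^{r,\infty}([0,T);\mathbb R^m)$. Assume $\|e(0)\|<cT$ and choose $P,\kappa$ as in (4). Then the closed loop (1), (6) has a solution, every solution extends to a maximal one, and every maximal solution $y:[-\sigma,\omega)\to\mathbb R^m$ has the following properties.*

*i) $\omega=T$, and only finitely many queries are made on each compact subinterval of $[0,T)$.*

*ii) The input $u$ is continuous and bounded, and $y\in\mathcal W^{r,\infty}([0,T);\mathbb R^m)$.*

*iii) Objective (2a) holds, and $e^{(i)}(t)=O\big((T-t)^{r+1-i}\big)$ for $i=0,\ldots,r-1$.*

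*iv) With $\Lambda$ the set of accumulation points of $u(t)$ as $t\to T$,*

$$
\limsup_{t\to T}\|e^{(r)}(t)\|\le\sup_{v\in\Lambda}\operatorname{osc}(v).\tag{7}
$$

*v) If the data have terminal limits, then (2b) holds, and $\Lambda$ is a connected set of zeros of $F^*(v):=\lim_{t\to T}F(t,v)$. If the zero set of $F^*$ is moreover totally disconnected, e.g. countable, then $u(t)$ converges as $t\to T$.*

To see that these assertions are sharp it suffices to consider scalar systems

$$
y^{(r)}(t)=d(t)+\phi(u(t)),\qquad x(0)=0,\qquad y_{\rm ref}=0.\tag{8}
$$

For given $\phi$, consider any rule that determines $u(t)$ from $x|_{[0,t]}$. We call it *admissible* if, for every step function $d$ with finitely many jumps, the closed loop has a solution, and every maximal solution exists on $[0,T)$, has a continuous input, and satisfies (2b). The rule may depend on $\phi$. All systems in the next theorem belong to $\mathcal N^{1,r}$.

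**Theorem 3.2.** *Let $r\in\mathbb N$ and $T>0$.*

*i) There are $\phi,d\in\mathcal C^\infty$ such that no continuous input to (8) renders $e^{(r)}$ locally absolutely continuous near $T$ with $e^{(r)}(t)\to0$ and $e^{(r+1)}(t)\to0$.*

*ii) Let $\phi(v)=v$. For every admissible rule there are a disturbance with values $\pm1$ and a solution on $[0,T)$ with $\operatorname{osc}\equiv2$ and $\limsup_{t\to T}|e^{(r)}(t)|\ge2$.*

*iii) Let $\phi(v)=\operatorname{sgn}(v)\max\{0,|v|-1\}$ be a dead zone. For every admissible rule there are a bounded disturbance with $d(t)\to0$ and a solution on $[0,T)$ whose input has no limit at $T$.*

Hence, with continuous inputs, order $r+1$ is out of reach even for known smooth systems, no factor less than one can be inserted in (7), and the condition on the zero set in v) cannot be dropped.

Next we examine whether the search can be replaced by a memoryless law $u=\gamma(z)$. The standard choice in [3, 11] has the form

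$$
\gamma(z)=(N\circ\alpha)(\|z\|^2)\,z,\tag{9}
$$

where we take a continuous surjection $N:[0,\infty)\to\mathbb R$ and a continuous bijection $\alpha:[0,1)\to[1,\infty)$.

**Proposition 3.3.** *Let $z$ be given by (4), (5), and let $u=\gamma(z)$.*

*i) Let $(d,f,\mathbf T)\in\mathcal N^{1,r}$, let the data have terminal limits, and let $\gamma$ be given by (9). Then a solution exists, and every maximal solution exists on $[-\sigma,T)$, has a bounded input, and satisfies (2a) and (2b).*

*ii) Let $m\ge2$, and let $\gamma$ be continuous on the open unit ball and injective on some circle in it, as every law (9) is. Let $x(0)=0$, $y_{\rm ref}=0$ and $P=0$. Then there is a system $y^{(r)}=d+\phi(u)$ in $\mathcal N^{m,r}$, with continuous $d$, that has a closed-loop solution with $\|e^{(r)}(t)\|\to1$.*

**Remark 3.4.** Any controller that arrives softly on $\mathcal N^{m,r}$ solves Brouwer's fixed point problem. Let $\Phi$ be a continuous self-map of the closed unit ball, and let $\Pi$ be the projection onto that ball. Then $y^{(r)}=u-\Phi(\Pi u)$ belongs to $\mathcal N^{m,r}$. For $y_{\rm ref}=0$, objective (2b) forces $u(t)$ to approach the set of fixed points of $\Phi$.

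**Remark 3.5.** Theorem 3.1 is a feasibility result. One inspection takes $2^{m+1}$ queries, the number of stored labels may grow without bound, and we give neither an explicit input bound nor a rate in (2b). Measurements are assumed exact. For the sensitivity of prescribed-time controllers to noise, see [2].

## 4 Examples

Both examples are treated analytically.

### 4.1 Docking with an unknown thruster map

The Clohessy–Wiltshire model used in [11] has the form $\ddot y=A_0y+A_1\dot y+d+u$ in $\mathbb R^3$, and the reference there is $y_{\rm ref}(t)=y(0)\big(1-\sin\frac{\pi t}{2T}\big)$. Replace $u$ by $\phi(u)$, where $\phi$ is an unknown homeomorphism of $\mathbb R^3$. It may describe nonlinear valve characteristics followed by an arbitrary misalignment of the thrusters. Let $d$ be bounded and measurable, with a left limit $d^*$ at $T$.

By Remark 2.5 ii) and Theorem 3.1, the errors in position, velocity and acceleration tend to zero, and

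$$
\lim_{t\to T}u(t)=\phi^{-1}\Big(\frac{\pi^2}{4T^2}\,y(0)-d^*\Big).
$$

Thus the controller ends at the exact feedforward command without knowing $\phi$ or $d^*$.

### 4.2 A system that defeats every scalar gain

Let $J$ be the rotation of $\mathbb R^2$ by a right angle, and consider

$$
\dot y=Ju+\max\{0,\|u\|-1\}\,u,\qquad y(0)\ne0,\qquad y_{\rm ref}=0.
$$

This system belongs to $\mathcal N^{2,1}$. Apply $u(t)=\lambda(t)y(t)$ with any $\lambda\in\mathcal L^\infty_{\rm loc}([0,T);\mathbb R)$, however it is generated. Then

$$
\tfrac{\mathrm d}{\mathrm dt}\|y\|^2=2\lambda\max\{0,\|u\|-1\}\,\|y\|^2,
$$

so $y(t)\ne0$ for $t<T$. Since $\|\dot y\|\ge\|u\|$, objective (2b) implies $\|u\|\le1$ near $T$. Then $\|y\|$ is a positive constant near $T$, and (2a) fails. Hence no choice of funnel, gain function or switching function makes such a law arrive softly. The controller (6) does arrive softly, with $u(t)\to0$.

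## 5 Conclusion

For the system class of funnel control and data with terminal limits, the highest order of contact that continuous inputs can guarantee at a prescribed time is exactly $r$, and no model is needed to attain it. For one input a memoryless law suffices. For several inputs we used a fixed point search. We leave open whether some time-varying memoryless feedback, more general than those in Proposition 3.3 and Section 4.2, works for $m\ge2$.

## Appendix: Proofs

We begin with two lemmas. The first concerns the error variable.

**Lemma A.1.** *Let $e^{(r-1)}$ be locally absolutely continuous and $\|z\|<1$ on $[0,\omega)$, where $\omega\le T$. Then, with a constant $C_r$ that depends only on $r$,*

$$
\|e-P\|\le\kappa\theta^{r+1},\qquad \|(e-P)^{(i)}\|\le C_r\kappa\,\theta^{r+1-i}\quad(i=0,\ldots,r-1).\tag{10}
$$

*Moreover, there is a continuous function $g$ with $\|g-P^{(r)}\|\le C_r\kappa\theta$ such that, almost everywhere,*

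$$
e^{(r)}=\theta^{r+2}\dot\eta+g=\kappa(r-1)!\,\theta^2\dot z+\kappa\, r!\,\theta z+g.\tag{11}
$$

*Proof.* We have $\xi^{(i)}(0)=0$ for $i\le r-1$, and $\|\xi^{(r-1)}\|\le\kappa(r-1)!\,\theta^{-r}$. Repeated integration gives $\|\xi^{(i)}\|\le\kappa\, i!\,\theta^{-i-1}$ for $i\le r-1$. The case $i=0$ is the first bound in (10). For $n\le r$, Leibniz' rule gives

$$
(e-P)^{(n)}=\sum_{i=0}^n\binom ni\big(\theta^{r+2}\big)^{(n-i)}\xi^{(i)}.
$$

Each term with $i\le r-1$ is bounded by a constant times $\kappa\theta^{r+1-n}$. This proves (10) and, for $n=r$, the first equality in (11). The second follows from $\eta=\beta z$ and $\dot\beta=\kappa\, r!\,\theta^{-r-1}$. ∎

The second lemma concerns the search alone. It uses the Leray–Schauder continuation theorem [12], see also [15], in the following form. *Let $\Omega\subset\mathbb R^m$ be bounded and open, and let $H:\overline\Omega\times[l_0,l_1]\to\mathbb R^m$ be continuous without zeros on $\partial\Omega\times[l_0,l_1]$. If $\deg(H(\cdot,l_0),\Omega,0)\ne0$, then $H^{-1}(0)$ contains a connected set that meets both $\Omega\times\{l_0\}$ and $\Omega\times\{l_1\}$.*

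**Lemma A.2.** *Let the search receive an infinite sequence of answers. Suppose there are a bounded open set $\Omega$, a continuous $h$ without zeros on $\partial\Omega$ and with $\deg(h,\Omega,0)\ne0$, and $\varepsilon_0>0$ such that*

$$
\forall\,j\in\mathbb N\ \ \forall\,v\in\partial\Omega:\quad \|v_j-v\|\le\varepsilon_0\ \Rightarrow\ \langle h(v),w_j\rangle>0.\tag{12}
$$

*Then $(v_j)$ is bounded and $v_{j+1}-v_j\to0$. Moreover, every accumulation point $v^*$ of $(v_j)$ satisfies*

$$
\forall\,\varepsilon>0\ \ \forall\,n\in\mathbb N:\quad 0\in\operatorname{conv}\{w_j\mid j\ge n,\ \|v_j-v^*\|\le\varepsilon\}.\tag{13}
$$

*Proof.* If a cube contains the point $(\lambda v,\lambda)$ and has the vertex $b=(\nu,l)$, then $|l-\lambda|\le1$ and

$$
\|V(b)-v\|\le\frac{\|\nu-\lambda v\|+|\lambda-l|\,\|v\|}{l}\le\frac{\sqrt m+\|v\|}{l}.\tag{14}
$$

We first show that some round does not end. Suppose that all rounds end. Every cube occurs as some $Q_0$, so every node receives a label. Extend $L$ to $\mathbb R^m\times[1,\infty)$ by multilinear interpolation on each cube. The extension is continuous, and its values on a cube are convex combinations of the labels of the vertices. In particular, a cube that contains a zero of $L$ is balanced. Put

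$$
H(v,\lambda):=L(\lambda v,\lambda),\qquad v\in\overline\Omega,\ \lambda\ge1.
$$

By (14) there is $R\in\mathbb N$ such that every cube containing one of these points $(\lambda v,\lambda)$ is an $R$-cube. By (12) and (14) there is $l_0$ such that $\langle h(v),H(v,\lambda)\rangle>0$ for all $v\in\partial\Omega$ and $\lambda\ge l_0$. The linear homotopy between $h$ and $H(\cdot,l_0)$ then shows that $\deg(H(\cdot,l_0),\Omega,0)\ne0$.

For any $l_1>l_0$, take the connected set given by the continuation theorem, and map it by $(v,\lambda)\mapsto(\lambda v,\lambda)$. The finitely many cubes that meet the image are balanced $R$-cubes. They are closed and cover a connected set, so they form a connected family under adjacency. This family contains a cube of level at most $l_0$ and one of level at least $l_1-1$. Now $l_1$ is arbitrary, and there are only finitely many $R$-cubes of level at most $l_0$. Hence one of them, $Q_0$, lies in an infinite connected family of balanced $R$-cubes.

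Consider the round $(Q_0,R)$. When it ends, finitely many cubes have been marked, and all of them have been removed from the stack. Labels never change, and a balanced cube is removed only when all its adjacent $R$-cubes are marked. So the whole infinite family has been marked, which is a contradiction.

Thus there is a last, infinite round, with some radius $R$. In this round each cube is pushed at most once, and each inspection of a cube either removes it or marks one of its neighbours. So each cube is inspected at most $3^{m+1}$ times. Since each level contains finitely many $R$-cubes, the levels of the inspected cubes tend to infinity. By (14), the inputs at the vertices of an $R$-cube $a+[0,1]^{m+1}$ of level $l$ lie within $(\sqrt m+R)/l$ of $V(a)$. Consecutively inspected cubes share a vertex. Hence $(v_j)$ is bounded and $v_{j+1}-v_j\to0$.

Finally, let $v^*$, $\varepsilon$ and $n$ be given. Every cube inspected in the last round, except its starting cube, shares a vertex with a balanced $R$-cube, namely the one below it on the stack. Take a sufficiently late query whose input is within $\varepsilon/2$ of $v^*$. All vertices $b$ of the corresponding balanced cube then satisfy $\|V(b)-v^*\|\le\varepsilon$, and their levels are so high that none of them occurs among the first $n$ queries. Their labels therefore belong to the set in (13). ∎

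**Proof of Theorem 3.1.** We proceed in six steps.

*Step one. Existence and continuation.* Let $0\le t_0<T$, and let $x$ be continuous on $[-\sigma,t_0]$ and solve the closed loop on $[0,t_0]$, with $\|z\|<1$ there. This includes the initial datum, for which $t_0=0$. We show that $x$ extends beyond $t_0$.

Choose $j$ with $j-\frac12\le k(t_0)<j+\frac12$. Then $v_1,\ldots,v_j$ are known. As long as $k<j+\frac12$, the law (6c) reads $u=U(k)$ with a fixed Lipschitz function $U$ that takes values in $\operatorname{conv}\{v_1,\ldots,v_j\}$. Write (1) as a first order equation for $x$. By Definition 2.1 (a), its right-hand side is bounded by some $B>0$ for all such inputs and all continuous extensions of $x$ that stay within distance $1$ of $x(t_0)$.

Let $X$ be the set of extensions of $x$ that are $B$-Lipschitz on $[t_0,t_0+\tau]$ and constant afterwards. Choose $\tau>0$ so small that $t_0+\tau<T$, $\tau\le\Delta$, $B\tau<\min\{1,\delta_0\}$, and $k<j+\frac12$ on $[t_0,t_0+\tau]$ for all members of $X$. Here $\Delta,\delta_0$ are from Definition 2.1 (c). The set $X$ is convex and compact in the supremum norm, and the integral operator of the equation maps $X$ into itself. This operator is continuous, by property (c), the continuity of $f$, and the continuous dependence of the running maximum $k$ on $x$. Schauder's theorem gives a fixed point, which is the required extension.

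In particular a solution exists, and by Zorn's lemma every solution extends to a maximal one. Fix a maximal solution on $[-\sigma,\omega)$, and define $F$ along it as in Section 3. The functions $k$ and $u$ are continuous on $[0,\omega)$. Hence only finitely many queries occur on compact subintervals, and $t_j\to\omega$ if $k$ is unbounded.

*Step two. The input is bounded.* By (10), $x$ is bounded. Apply Definition 2.1 (a), (b) to the trajectories obtained by freezing $x$ at times $t<\omega$. This yields a compact set $K$ with $(d(t),\mathbf T(x)(t))\in K$ for almost all $t\in[0,\omega)$. Choose $M>0$ with $\|y_{\rm ref}^{(r)}+g\|\le M$ almost everywhere, and take $\Omega$ and $h$ from (3).

On $[t_j,t_j']$ we have $u=v_j$. By (6b) and (11),

$$
w_j=\frac{\int_{t_j}^{t_j'}\theta(s)^{-r-2}\big(F(s,v_j)-g(s)\big)\,\mathrm ds}{\int_{t_j}^{t_j'}\theta(s)^{-r-2}\,\mathrm ds}.\tag{15}
$$

By compactness there is $\varepsilon_0>0$ such that $\langle h(v),f(\delta,\zeta,v')\rangle\ge M\|h(v)\|+\varepsilon_0$ whenever $v\in\partial\Omega$, $\|v'-v\|\le\varepsilon_0$ and $(\delta,\zeta)\in K$. Together with (15), this gives (12).

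If $k$ is unbounded, Lemma A.2 applies, so $(v_j)$ is bounded, and by (15) so is $(w_j)$. If $k$ is bounded, only finitely many $v_j$ occur. In both cases $u$ is bounded, and $y^{(r)}$ is essentially bounded.

*Step three. We have $\omega=T$.* Suppose $\omega<T$. By Step two, $x$ extends continuously to $\omega$, so $z(t)$ has a limit $z^*$ as $t\to\omega$. If $k$ is bounded, then $\|z^*\|<1$, and Step one contradicts maximality.

So let $k$ be unbounded. Since $t_j$ and $t_j'$ are first hitting times, $\|z(t_j')\|>\|z(t_j)\|=1-1/j$. Hence $\|z^*\|=1$, and $n_j:=z(t_j')/\|z(t_j')\|$ tends to $z^*$. From $\eta=\beta z$ we obtain

$$
\langle n_j,\eta(t_j')-\eta(t_j)\rangle\ge\beta(t_j')\|z(t_j')\|-\beta(t_j)\|z(t_j)\|\ge\Big(1-\frac1j\Big)\big(\beta(t_j')-\beta(t_j)\big).
$$

On $[0,\omega)$ we have $\dot\beta\ge\kappa\, r!\,(T-\omega)\,\theta^{-r-2}$. Therefore

$$
\langle n_j,w_j\rangle\ge\Big(1-\frac1j\Big)\kappa\, r!\,(T-\omega).
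$$

As $(w_j)$ is bounded, it follows that $\langle z^*,w_j\rangle>0$ for all large $j$. Then no convex combination of late answers is zero, which contradicts (13). Thus $\omega=T$.

Assertions i) and ii) are now proved. Assertion iii) follows from (4) and (10), since $P$ vanishes near $T$. For the same reason $g(t)\to0$.

*Step four. We show that*

$$
\forall\,v\in\Lambda\ \ \forall\,\tau\in[0,T):\quad 0\in C(v,\tau):=\overline{\operatorname{conv}}\,S(v,\tau).\tag{16}
$$

Fix a closed ball that contains the range of $u$. Since $f$ is uniformly continuous on compact sets, there is a nondecreasing function $\mu$ with $\mu(0+)=0$ such that

$$
\|F(t,v)-F(t,v')\|\le\mu(\|v-v'\|)\tag{17}
$$

for all $v,v'$ in this ball and all $t$ outside one null set. Note also that every mean of $F(\cdot,v)$ over a subinterval of $(\tau,T)$, taken with a positive weight, lies in $C(v,\tau)$.

Let $k$ be unbounded. Since $v_{j+1}-v_j\to0$, every $v\in\Lambda$ is an accumulation point of $(v_j)$. Take $\varepsilon>0$, and $n$ so large that $t_n>\tau$ and $\|g\|\le\varepsilon$ on $[t_n,T)$. By (15) and (17), each $w_j$ with $j\ge n$ and $\|v_j-v\|\le\varepsilon$ lies within $\mu(\varepsilon)+\varepsilon$ of the convex set $C(v,\tau)$. By (13), so does $0$. Letting $\varepsilon\to0$ gives (16).

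Let $k$ be bounded. Being monotone, $k$ converges. Hence $u(t)$ converges to some $v$, and $\Lambda=\{v\}$. By assertion iii),

$$
\frac1{T-t}\int_t^TF(s,u(s))\,\mathrm ds=-\frac{e^{(r-1)}(t)}{T-t}\to0\qquad(t\to T).
$$

By (17), the means of $F(\cdot,v)$ over $(t,T)$ also tend to zero. This gives (16).

*Step five. Assertion iv).* Let $v\in\Lambda$. For almost all $t\in(\tau,T)$, both $F(t,v)$ and $0$ lie in $C(v,\tau)$, which has the same diameter as $S(v,\tau)$. Hence $\limsup_{t\to T}\|F(t,v)\|\le\operatorname{osc}(v)$.

Cover the compact set $\Lambda$ by finitely many open balls of radius $\varepsilon$ with centres in $\Lambda$. For $t$ near $T$, the input $u(t)$ lies in their union. By (17),

$$
\limsup_{t\to T}\|F(t,u(t))\|\le\sup_{v\in\Lambda}\operatorname{osc}(v)+\mu(\varepsilon).
$$

Letting $\varepsilon\to0$ proves (7).

*Step six. Assertion v).* By ii), $x$ has a continuous extension to $[-\sigma,\infty)$. If the data have terminal limits, causality shows that $\mathbf T(x)(t)$ converges as $t\to T$. So $F^*$ exists and $\operatorname{osc}\equiv0$. Now (7) gives (2b), and Step five gives $F^*=0$ on $\Lambda$. The set $\Lambda$ is the decreasing intersection of the compact connected sets $\overline{u([\tau,T))}$, so it is connected. If it lies in a totally disconnected set, it is a single point, and the bounded function $u$ converges to that point. ∎

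**Proof of Theorem 3.2.** For i), let $d$ be smooth and bounded with $d(t)=T-t$ on $[0,T]$, and let

$$
\phi(v):=v\exp(-v^{-2})\big(2+\sin(v^{-4})\big),\qquad\phi(0):=0.
$$

This function is smooth, has the sign of $v$, and satisfies $\phi(v)/v\to2$ as $|v|\to\infty$.

Suppose that a continuous input with the stated properties exists. Then $\phi\circ u=e^{(r)}-d$ tends to $0$, and its derivative tends to $1$. So $\phi\circ u$ is negative and strictly increasing near $T$. There $u$ is negative, continuous and injective, and tends to $0$. Hence $u$ is strictly increasing near $T$, and so $\phi$ is strictly increasing on some interval $(-\varepsilon,0)$. But at the points with $v^{-4}\in2\pi\mathbb N$,

$$
\phi'(v)=\exp(-v^{-2})\,(2+4v^{-2}-4v^{-4}),
$$

which is negative for small $|v|$. This is a contradiction.

For ii) and iii), let $(a_n)$ be a bounded real sequence. We construct times $0=\tau_1<\tau_2<\ldots$ and a solution for the disturbance that equals $a_n$ on $[\tau_n,\tau_{n+1})$. Suppose that the disturbance and the solution have been fixed on $[0,\tau_n)$. Continue the disturbance by the constant $a_n$, and extend the solution to a maximal one. Since the rule is admissible, there is $\tau_{n+1}\in\big(\frac12(\tau_n+T),T\big)$ with

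$$
|a_n+\phi(u(\tau_{n+1}))|<1/n.\tag{18}
$$

Keep the disturbance and the solution on $[0,\tau_{n+1})$, and repeat. All inputs are continuous, so later stages do not change $u(\tau_{n+1})$. Since $\tau_n\to T$ and the rule is causal, we obtain a closed-loop solution on $[0,T)$ that satisfies (18) for all $n$.

For ii) take $a_n=(-1)^n$. Then $\operatorname{osc}\equiv2$, and $|e^{(r)}|=|a_{n+1}+u|>2-1/n$ on a right neighbourhood of $\tau_{n+1}$.

For iii) take $a_n=(-1)^n/n$. By (18), $\phi(u(\tau_{n+1}))$ is nonzero and has the sign opposite to $a_n$. Hence $(-1)^nu(\tau_{n+1})<-1$ for all $n$, and $u$ has no limit. ∎

**Proof of Proposition 3.3.** For i), existence and continuation follow as in Step one, with $\gamma(z)$ in place of $U(k)$. For a maximal solution, Lemma A.1 yields a compact set $K$ as in Step two, and an essential bound $M$ for $|y_{\rm ref}^{(r)}+g+\kappa\, r!\,\theta z|$. By (11) and Definition 2.2 with $v=-z$,

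$$
\kappa(r-1)!\,\theta^2z\dot z\le M-\chi\big((N\circ\alpha)(z^2)\big)\qquad\text{a.e. on }\{|z|\ge\rho\}.
$$

The function $N$ takes every real value at arbitrarily large arguments. Hence there is $\rho_1\in(\rho,1)$ such that the right-hand side is negative for $|z|$ near $\rho_1$. As $z(0)=0$, we get $|z|\le\rho_1$ throughout. So $u$ is bounded, $\omega=T$, and (2a) holds by (4) and (10).

Put $G:=F^*\circ\gamma$. Since $F(t,\cdot)\to F^*$ uniformly on compact sets, $G$ is continuous, and (11) gives

$$
e^{(r)}=G(z)+o(1),\qquad\kappa(r-1)!\,\theta^2\dot z=G(z)+o(1)\qquad(t\to T).
$$

Suppose that $z(t)$ has an accumulation point $z_0$ with $G(z_0)>0$. Then there are $b>0$ and $\tau<T$ such that $\dot z\ge b\,\theta^{-2}$ for almost all $t>\tau$ with $|z(t)-z_0|\le b$. At some time after $\tau$ we have $|z-z_0|<b$. Since $\theta^{-2}$ is not integrable, $z$ then reaches $z_0+b$, and afterwards it cannot fall below this value. This contradicts the choice of $z_0$. The case $G(z_0)<0$ is symmetric. Hence $G(z(t))\to0$, which gives (2b).

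For ii), let $\psi$ be a periodic unit speed parametrization of the circle. Since $\gamma$ is continuous and injective on the circle, $\phi(\gamma(\psi(s))):=\psi'(s)$ defines a continuous map on a compact set. By Tietze's theorem, it extends to a continuous $\phi:\mathbb R^m\to\mathbb R^m$ with $\phi(v)=v$ for large $\|v\|$. Then $f(\delta,\zeta,v)=\delta+\phi(v)$ has the high-gain property.

Choose a $\mathcal C^1$ curve $z$ on $[0,T)$, with values in the open unit ball, such that $z(0)=0$ and

$$
z(t)=\psi\Big(\frac1{\kappa(r-1)!\,\theta(t)}\Big)\quad\text{for }t\text{ near }T.
$$

Define $y:=\theta^{r+2}\xi$, where $\xi^{(r-1)}=\beta z$ with zero initial values. Near $T$ we have $\kappa(r-1)!\,\theta^2\dot z=\phi(\gamma(z))$, which is a unit vector. By (11), the continuous function $d:=y^{(r)}-\phi(\gamma(z))$ is $O(\theta)$, so it extends continuously by zero to $[0,\infty)$. For this disturbance, $y$ is a closed-loop solution with $\|e^{(r)}(t)\|\to1$. ∎
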